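\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S.\arabic{slemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\allowdisplaybreaks

\title{Sharp Dimension Thresholds for Stationary Point Inference via Diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The points at which a regression function changes direction can be estimated jointly by fitting a template composed with a diffeomorphism built from $p$ basis functions. The available normal approximation for this estimator, due to Price, Pati and Ning, takes the template as known and the model as exact, and gives no explicit rate at which $p$ may grow. For nondegenerate stationary points, we prove a finite-sample linear expansion and a studentized joint Berry--Esseen bound that allow estimated template heights, approximation error and sub-Gaussian noise. The dimension need only satisfy $p^5=o(n)$. This is sharp: beyond it, no estimator obeys the expansion uniformly. The expansion of the basis coefficients, on which the earlier analysis rests, has a remainder of exact order $p^4/\sqrt n$, and so fails already at $p\asymp n^{1/8}$. With a spline basis, the method attains the minimax rate over Sobolev classes and, when undersmoothed, gives joint confidence regions with uniformly exact asymptotic coverage.
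\end{abstract}

\section{Introduction}

In many regression problems the scientific question is where a curve turns. The latencies of the peaks and troughs of an averaged brain signal are a standard example, and comparing them calls for a joint confidence region. We consider the model
\begin{equation}
Y_i=f^*(X_i)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $f^*:[0,1]\to\R$ has a known number $M\ge1$ of interior stationary points, each a strict local extremum.

One group of methods smooths the data without constraining the number of extrema. \citet{muller} proved asymptotic normality for the extrema of kernel estimators, and \citet{li} obtained a Gaussian mixture limit for a posterior built from a Gaussian process. \citet{davenport} give joint regions for peaks when replicated curves are available. \citet{akhavan} show, for smooth strongly convex functions, that the minimax rate for the minimizer is that for the gradient.

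A second group controls the number of extrema of the fit, by the taut string \citep{davies}, by special splines \citep{wheeler}, or by deforming a template. \citet{dasgupta} developed the last approach for densities and obtained Hellinger rates. \citet{price} carried it to regression. They fit $g\circ\gamma$, where the template $g$ is stationary at $b_1,\dots,b_M$ and the diffeomorphism $\gamma$ has $p$ coefficients $\beta$, and they estimate the stationary points by $\hat\gamma^{-1}(b_k)$. Their Theorems 2--5 use the theory of \citet{spok12} to expand $\hat\beta$ around the normalized score, and then apply the delta method.

That analysis leaves three matters open. The template is known in the theory but estimated in practice. The truth must lie exactly in the $p$-dimensional model. Finally, the permitted growth of $p$ depends on quantities left to numerical study, and the bound for the stationary points has an unquantified remainder. General results for growing dimension \citep{andresen,chen,spok24} do not fill these gaps by themselves, because they rest on hypotheses that localize the estimator and limit the nonlinearity of the criterion. Those are the difficulties here, since the likelihood is not concave and $g'$ vanishes at the very points of interest.

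We settle all three for regular designs and nondegenerate stationary points.
\begin{enumerate}
\item The global least squares estimator of the stationary points has a linear expansion with standardized remainder of order $\sqrt{p^5/n}$ plus an explicit approximation term. A studentized Berry--Esseen bound follows (Theorems~\ref{thm:exp} and~\ref{thm:be}).
\item If $p^5/n$ stays away from zero, no estimator obeys this expansion uniformly, even with a known template (Theorem~\ref{thm:nec}).
\item In the range $p^5=o(n)$, the expansion of $\hat\beta$ holds if and only if $p^8=o(n)$ (Theorem~\ref{thm:beta}). Sharpening that expansion therefore cannot give our result.
\item With splines, the estimator is minimax rate optimal over Sobolev classes and yields honest joint confidence regions (Theorem~\ref{thm:sob}).
\end{enumerate}
The exponent five matches the familiar condition $nh^5\to\infty$ for a kernel estimator of bandwidth $h$ to estimate a second derivative. The work lies in reaching it, with no logarithmic loss, for the global minimizer of a nonconvex criterion.

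Section~\ref{sec:model} describes the model and the estimator. Section~\ref{sec:theory} states the results and proves the main expansion from five lemmas. Section~\ref{sec:conc} concludes. The remaining proofs are in the Supplementary Materials.

\section{The Template--Diffeomorphism Model}\label{sec:model}

We specify in turn the templates, the diffeomorphisms and the estimator. A constant $K\ge1$ is fixed throughout.

\subsection{Model Setup}

We condition on the covariates. Let $\Pp_n$ be their empirical measure, with inner product $\ip uv=n^{-1}\sum_iu(X_i)v(X_i)$ and norm $\|\cdot\|_n$. The same notation applies to the vectors $Y$ and $\epsilon$.

\begin{assumption}[Design and Noise]\label{a:design}
Every interval $I\subset[0,1]$ of length $|I|\ge K(\log n)/n$ satisfies $|I|/K\le\Pp_n(I)\le K|I|$. The errors are i.i.d.\ with mean zero, variance $\sigma^2\ge1/K$, and $\E e^{u\epsilon_1}\le e^{Ku^2/2}$ for all $u$.
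\end{assumption}

By Chernoff's inequality, i.i.d.\ covariates whose density is bounded above and away from zero meet this condition with probability at least $1-1/n$ when $K$ is large.

Fix nodes $0=b_0<\dots<b_{M+1}=1$ with gaps at least $1/K$. The templates are
\[
g_\lambda=\bar g+\sum_{k=0}^{M+1}\lambda_k\phi_k,\qquad\lambda\in\Lambda,
\]
where $\Lambda$ is either one point (a known template) or an open subset of $\R^{M+2}$.

\begin{assumption}[Templates]\label{a:temp}
The functions $\bar g$ and $\phi_k$ are $C^1$ on $[0,1]$ and $C^3$ on each $[b_j,b_{j+1}]$, with derivatives of orders $0$ to $3$ bounded by $K$. For all $\lambda\in\Lambda$, we have $g_\lambda(b_k)=\lambda_k$ and $(-1)^kg_\lambda'>0$ on $(b_k,b_{k+1})$. Moreover, $g_\lambda'$ vanishes on a fixed set $B$ consisting of $b_1,\dots,b_M$ and possibly endpoints.
\end{assumption}

The opposite orientation is handled by changing the sign of $Y$. The assumption covers a fixed $C^3$ template. It also covers the Hermite cubic family that \citet{price} use in their computations, which is in general not $C^2$ and for which $B$ contains both endpoints.

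\subsection{Parameterizing the Diffeomorphism}

Let $Q$ be either the span of $\cos(j\pi x)$, $0\le j\le p$, or the $(p+1)$-dimensional space of splines of a fixed degree $d\ge1$ with equally spaced simple knots. For $q\in Q$ with $\int_0^1q^2=1$, put
\[
\gamma_q(x)=\int_0^xq^2,\qquad f_\theta=g_\lambda\circ\gamma_q,\qquad\theta=(\lambda,q).
\]
Write $\bar\Theta$ for the set of all such $\theta$, and $\Theta$ for the subset on which $q>0$. For $\theta\in\Theta$ the stationary points are $t(\theta)=(\gamma_q^{-1}(b_k))_{k=1}^M$.

\citet{price} use the cosine space and the coordinates
\begin{equation}\label{eq:beta}
q_\beta=\cos|\beta|+\frac{\sin|\beta|}{|\beta|}v_\beta,\qquad v_\beta=\sum_{j=1}^p\beta_j\psi_j,\qquad|\beta|<\pi,
\end{equation}
where $1,\psi_1,\dots,\psi_p$ is an orthonormal basis of $Q$. Some restriction of this ball is needed, because $\beta$ and $-(\pi-|\beta|)\beta/|\beta|$ give $q$ and $-q$, and hence the same regression function. Requiring $q>0$ removes the ambiguity, forces $|\beta|<\pi/2$, and retains every diffeomorphism in the family.

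\subsection{The Estimator and Its Covariance}

Let $\hat\theta\in\Theta$ be any measurable choice with
\begin{equation}\label{eq:lse}
\|Y-f_{\hat\theta}\|_n^2\le\inf_{\theta\in\Theta}\|Y-f_\theta\|_n^2+n^{-2}.
\end{equation}
For Gaussian errors this is the maximum likelihood estimator, with a tolerance that guarantees existence. Put $\hat t=t(\hat\theta)$ and $\hat\sigma=\|Y-f_{\hat\theta}\|_n$.

A \emph{tangent direction} at $\theta\in\Theta$ is the velocity $(a,h)$ of $(\lambda,\gamma_q)$ along a smooth curve through $\theta$. Thus $a\in\R^{M+2}$, with $a=0$ if the template is known, and $h$ is any function with $h(0)=h(1)=0$ and $h'\in qQ$. The corresponding velocities of $f_\theta$ and $t_k(\theta)$ are
\[
D_\theta(a,h)=\sum_ka_k\,\phi_k\circ\gamma_q+wh,\qquad \dot t_k(h)=-\frac{h(t_k)}{q(t_k)^2},\qquad\text{where } w=g_\lambda'\circ\gamma_q .
\]
Let $\mathcal T_\theta$ be the range of $D_\theta$. When $\|D_\theta(\cdot)\|_n$ is a norm, define $\ell_{\theta,k}\in\mathcal T_\theta$ and $\Sigma_\theta$ by
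\[
\ip{\ell_{\theta,k}}{D_\theta(a,h)}=\dot t_k(h)\ \text{ for all }(a,h),\qquad
\Sigma_\theta=\big(\ip{\ell_{\theta,j}}{\ell_{\theta,k}}\big)_{j,k=1}^M .
\]
Then $\sigma^2\Sigma_\theta/n$ is the usual delta method covariance, in any coordinates. If $\Sigma_{\hat\theta}$ is undefined or singular, or if $\hat\sigma=0$, studentized statistics are set to zero.

\section{Non-Asymptotic Analysis}\label{sec:theory}

Our conditions concern a reference parameter. No further constraint is placed on the estimator.

\begin{definition}[Regular Parameters]
A parameter $\theta\in\Theta$ is $K$-regular if $|\lambda|\le K$, $1/K\le q\le K$, and $|g_\lambda'(y)|\ge\dist(y,B)/K$ for all $y$. If $\Lambda$ is open, it must also contain the ball of radius $1/K$ about $\lambda$.
\end{definition}

\begin{assumption}[Approximate Specification]\label{a:ref}
A $K$-regular parameter $\theta^\circ$, which may depend on $n$ and $p$, is fixed. Its scaled approximation error is $\Delta=\sqrt n\,\|f^*-f_{\theta^\circ}\|_n$.
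\end{assumption}

A circle marks quantities evaluated at $\theta^\circ$. In a correctly specified model $\Delta=0$. The design condition, the nondegeneracy of $g_\lambda'$ and the uniform bounds on $q$ are quantitative requirements that \citet{price} do not impose. They replace all hypotheses on the Fisher information and the Kullback--Leibler divergence. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$, $M$ and $d$ unless we say otherwise. We write
\[
\eta=\sqrt{p^5/n}.
\]

\subsection{Finite Sample Bounds for the Stationary Points}

Let $\xi$ be the empirical least squares projection of $\epsilon$ on $\mathcal T_{\theta^\circ}$.

\begin{theorem}\label{thm:exp}
Suppose Assumptions~\ref{a:design}--\ref{a:ref} hold, $p\ge C$, $\zeta\ge1$ and $\zeta\eta\le c$. Then all eigenvalues of $\Sigma^\circ$ are of order $p^3$, and with probability at least $1-e^{-\zeta^2}$,
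\begin{equation}\label{eq:main}
\sqrt n\,\|f_{\hat\theta}-f^\circ-\xi\|_n+\sqrt{\frac n{p^3}}\,\big|\hat t-t^\circ-\ip{\ell^\circ}{\epsilon}\big|\le C(\zeta^2\eta+\Delta).
\end{equation}
\end{theorem}

The standard error of each location is thus of order $\sqrt{p^3/n}$, and $\eta$ is its ratio to the resolution $1/p$ of the basis. The next result turns the expansion into inference with no unknown quantities.

\begin{theorem}\label{thm:be}
Suppose Assumptions~\ref{a:design}--\ref{a:ref} hold, $p\ge C$ and $\eta\le c$. For $Z\sim N(0,I_M)$ and every convex Borel set $\mathcal A\subset\R^M$,
\[
\Big|\Pp\Big(\sqrt n\,\hat\sigma^{-1}\Sigma_{\hat\theta}^{-1/2}(\hat t-t^\circ)\in\mathcal A\Big)-\Pp(Z\in\mathcal A)\Big|\le C\Big(\eta\log\frac1\eta+\Delta\Big).
\]
\end{theorem}

In particular, the right side bounds the error in the probability that $t^\circ$ lies in
\begin{equation}\label{eq:ell}
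\mathcal C_\alpha=\big\{t:\ n(\hat t-t)^T\Sigma_{\hat\theta}^{-1}(\hat t-t)\le\hat\sigma^2\chi^2_{M,1-\alpha}\big\}.
\end{equation}
For somewhat smaller $p$, positivity of $q$ need not be enforced. The theorems then apply to optimization over the whole ball in \eqref{eq:beta}.

\begin{proposition}\label{prop:free}
Suppose Assumptions~\ref{a:design}--\ref{a:ref} hold, $p\ge C$, $p^6\log n\le cn$ and $\Delta\le\sqrt p$. With probability at least $1-C/n$, every solution of \eqref{eq:lse} with $\bar\Theta$ in place of $\Theta$ has $q>0$ or $q<0$ throughout $[0,1]$.
\end{proposition}

\subsection{Sharp Growth Rates for the Dimension}

The condition $\eta\to0$ is a property of the model and not only of least squares.

\begin{theorem}\label{thm:nec}
Suppose Assumptions~\ref{a:design}--\ref{a:temp} hold with a known template and Gaussian errors, and that $K$-regular parameters exist. Let $p\log n=o(n)$ and $\liminf p^5/n>0$, and let $\check t$ be any sequence of estimators of the first stationary point when $f^*=f_\theta$.
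\begin{enumerate}
\item[(i)] The expansion $\check t-t_1(\theta)=\ip{\ell_{\theta,1}}{\epsilon}+o_P(\sqrt{p^3/n})$ does not hold uniformly over $2K$-regular $\theta$.
\item[(ii)] If $p^5/n$ is also bounded, then $\sqrt n(\check t-t_1(\theta))/(\sigma\|\ell_{\theta,1}\|_n)$ does not converge in law to $N(0,1)$ uniformly over $4K$-regular $\theta$.
\end{enumerate}
\end{theorem}

The coefficients behave differently. For a known template, write $\nabla f$ for the gradient of $f_\theta$ with respect to $\beta$ at $\beta^\circ$, and let $\mathcal I=\sigma^{-2}\sum_i\nabla f(X_i)\nabla f(X_i)^T$ be the information matrix. The remainder in the Fisher expansion is
\[
\mathcal R=\Big|\mathcal I^{1/2}(\hat\beta-\beta^\circ)-\mathcal I^{-1/2}\sigma^{-2}\sum_i\epsilon_i\nabla f(X_i)\Big|.
\]

\begin{theorem}\label{thm:beta}
Suppose Assumptions~\ref{a:design}--\ref{a:ref} hold with a known template and $\Delta=0$. Let $p\to\infty$ and $p^5=o(n)$. For every $\alpha>0$ there is $C_\alpha$ such that, for large $n$,
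\[
\Pp\big(C_\alpha^{-1}p^4/\sqrt n\le\mathcal R\le C_\alpha\,p^4/\sqrt n\big)\ge1-\alpha .
\]
For i.i.d.\ covariates with density bounded above and away from zero, the same holds with $\E\mathcal I$ in place of $\mathcal I$.
\end{theorem}

Apart from a scalar rescaling of $\E\mathcal I$, this is the remainder bounded in Theorems 3 and 4 of \citet{price}. For $n^{1/8}\ll p\ll n^{1/5}$ it diverges, while the stationary points remain jointly normal. In the language of \citet{bates}, the exponent eight comes from parameter-effects curvature, which a change of coordinates can affect, whereas Theorem~\ref{thm:exp} involves no coordinates.

\subsection{Nonparametric Regression Functions}

For an integer $s\ge3$, let $\mathcal S_s(A)$ consist of the functions with Sobolev norm $\|f\|_{H^s}\le A$ for which there are points $0=t_0^*<\dots<t^*_{M+1}=1$, with gaps at least $1/A$, such that
\[
(-1)^kf'(x)\ge\omega(x)/A\ \text{ on }[t_k^*,t^*_{k+1}],\qquad\omega(x)=\min_{1\le j\le M}|x-t_j^*|.
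\]
Write $t^*=(t_1^*,\dots,t_M^*)$. This class makes no reference to a template or a basis.

We use the following smooth templates. Take $b_k=k/(M+1)$, $P(y)=\prod_{k=1}^M(b_k-y)$ and $m_j=\int_{b_j}^{b_{j+1}}P$. Let $\chi_j$ be a $C^\infty$ probability density with compact support in $(b_j,b_{j+1})$, and set
\begin{equation}\label{eq:smooth}
g_\lambda(y)=\lambda_0+\int_0^y\Big(\vartheta P+\sum_{j=0}^M(\lambda_{j+1}-\lambda_j-\vartheta m_j)\chi_j\Big).
\end{equation}
Here $\Lambda$ is defined by $(-1)^j(\lambda_{j+1}-\lambda_j-\vartheta m_j)>0$ for all $j$. We fix $\vartheta>0$ so small that the height vectors $(f(t_k^*))_k$, $f\in\mathcal S_s(A)$, lie in a compact subset of $\Lambda$.

\begin{theorem}\label{thm:sob}
Suppose Assumption~\ref{a:design} holds. Use the templates \eqref{eq:smooth} and splines of degree $d\ge s-2$, with $p\ge C$ and $\eta\le c$. Constants may also depend on $s$, $A$ and the template family. Uniformly over $f^*\in\mathcal S_s(A)$:
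\begin{enumerate}
\item[(i)] $|\Pp(t^*\in\mathcal C_\alpha)-(1-\alpha)|\le C(\eta\log(1/\eta)+\sqrt n\,p^{-s})$.
\item[(ii)] If $p=\lceil n^{1/(2s)}\rceil$ and $1\le\zeta\le c/\eta$, then $\Pp\big(|\hat t-t^*|>C\zeta n^{-(2s-3)/(4s)}\big)\le e^{-\zeta^2}$.
\end{enumerate}
If the errors are Gaussian and $\mathcal S_s(A/2)$ is nonempty, no estimator has a faster uniform rate than that in (ii).
\end{theorem}

The rate is the classical one for a first derivative at a point over a Sobolev ball. What is new is that the constrained fit attains it. Coverage is asymptotically exact for $n^{1/(2s)}\ll p\ll n^{1/5}$. For $s=3$ and $s=4$, this whole range lies beyond $n^{1/8}$.

\subsection{Auxiliary Results}\label{sec:aux}

In the lemmas, Assumptions~\ref{a:design} and~\ref{a:temp} hold, $p\ge C$ and $p\log n\le cn$. The last condition follows from $\eta\le c$. To a regular $\theta$ we attach
\[
T=\gamma_q^{-1}(B),\qquad\rho(x)=1+p\dist(x,T),
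\]
so that $|w|\asymp\dist(\cdot,T)\le\rho/p$. We call $\theta_1=(\lambda^1,q_1)$ \emph{$\kappa$-close} to $\theta$ if
\[
p^2|\lambda^1-\lambda|+\rho^{7/8}\big(p|\gamma_{q_1}-\gamma_q|+|q_1-q|\big)\le\kappa\quad\text{on }[0,1].
\]

The first lemma is a nonlinear counterpart of the Bernstein, Schur and Nikolskii inequalities for polynomials \citep[see][]{devore}. It holds over the entire parameter space, so no preliminary consistency argument is needed.

\begin{lemma}[Global Stability]\label{lem:stab}
Let $\theta$ be $K$-regular and $\theta_1\in\bar\Theta$. Put $a=\lambda^1-\lambda$, $h=\gamma_{q_1}-\gamma_q$, $v=f_{\theta_1}-f_\theta$ and $L=p^{5/2}\|v\|_n$. Then
\begin{gather}
p^2(|a|+|v|)+p|v'|+\rho\,(p|h|+|h'|)\lesssim L\quad\text{on }[0,1],\label{eq:stab}\\
p\int_0^1\rho^{1/4}|h'|\lesssim L.\label{eq:tv}
\end{gather}
The bound \eqref{eq:stab} also holds, almost everywhere, for a tangent direction $(a,h)$ and $v=D_\theta(a,h)$.
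\end{lemma}

\begin{lemma}[Covariance]\label{lem:cov}
If $\theta$ is $K$-regular, the eigenvalues of $\Sigma_\theta$ are of order $p^3$. If $\theta_1$ is $\kappa$-close to $\theta$ and $\kappa\le c$, then $\theta_1$ is $2K$-regular, its weight is comparable to $\rho$, and $\|\Sigma_{\theta_1}-\Sigma_\theta\|\lesssim\kappa p^3$.
\end{lemma}

\begin{lemma}[Lifting]\label{lem:lift}
Let $(a,h)$ be a tangent direction at a $K$-regular $\theta$, with $p^2|a|+\rho^{7/8}(p|h|+|h'|)\le\kappa\le c$. There is $\tilde\theta\in\Theta$, $C\kappa$-close to $\theta$, such that
\[
p\|\gamma_{\tilde q}-\gamma_q-h\|_\infty+p^{5/2}\|f_{\tilde\theta}-f_\theta-D_\theta(a,h)\|_n+p\,|t(\tilde\theta)-t(\theta)-\dot t(h)|\lesssim\kappa^2 .
\]
\end{lemma}

In the last two lemmas, $\rho$ belongs to $\theta^\circ$, and $\|F\|_*=\int_0^1\rho^{1/8}(p|F|+|F'|)$ for absolutely continuous $F$. The residual noise is small against this norm, and the model is nearly flat in it.

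\begin{lemma}[Noise]\label{lem:noise}
Write $\xi=D_{\theta^\circ}(a_\xi,h_\xi)$. Let $\zeta\ge1$ and $\kappa=\zeta\eta$. With probability at least $1-e^{-\zeta^2}$, we have $|\|\epsilon\|_n-\sigma|\lesssim\zeta/\sqrt n$,
\[
p^2|a_\xi|+\rho^{7/8}(p|h_\xi|+|h_\xi'|)\lesssim\kappa,\qquad\text{and}\qquad|\ip{\epsilon-\xi}{F}|\lesssim\kappa p^{-3}\|F\|_*\ \text{ for all }F.
\]
\end{lemma}

\begin{lemma}[Curvature]\label{lem:curv}
Let $\tilde\theta$ be $\kappa$-close to $\theta^\circ$, with $\kappa\le c$. For every $\theta\in\Theta$, with $L=p^{5/2}\|f_\theta-f_{\tilde\theta}\|_n$, there is $F$ such that
\[
f_\theta-f_{\tilde\theta}-F\in\mathcal T_{\theta^\circ},\qquad\|F\|_*\lesssim L(L+\kappa)/p^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The eigenvalue claim is in Lemma~\ref{lem:cov}. Work on the event of Lemma~\ref{lem:noise}, and lift $(a_\xi,h_\xi)$ to $\tilde\theta$ by Lemma~\ref{lem:lift}. Then $Y-f_{\tilde\theta}=\epsilon-\xi+e$, where $p^{5/2}\|e\|_n\lesssim\kappa^2+\eta\Delta$. Put $v=f_{\hat\theta}-f_{\tilde\theta}$ and $L=p^{5/2}\|v\|_n$. Comparing $\hat\theta$ with $\tilde\theta$ in \eqref{eq:lse} gives
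\[
\|v\|_n^2\le2\ip{\epsilon-\xi}{v}+2\|e\|_n\|v\|_n+n^{-2}.
\]
Since $\epsilon-\xi$ is orthogonal to $\mathcal T_{\theta^\circ}$, Lemmas~\ref{lem:noise} and~\ref{lem:curv} bound the inner product by $C\kappa L(L+\kappa)/p^5$. Also $p^5/n^2\le\kappa^4$. Therefore
\[
L^2\lesssim\kappa L^2+(\kappa^2+\eta\Delta)L+\kappa^4 .
\]
For $\kappa\le c$ the first term on the right is absorbed, and
\begin{equation}\label{eq:L}
L\lesssim\kappa^2+\eta\Delta=\eta(\zeta^2\eta+\Delta).
\end{equation}
Lemma~\ref{lem:stab} at $\tilde\theta$ gives $|\hat t-t(\tilde\theta)|\lesssim\|\gamma_{\hat q}-\gamma_{\tilde q}\|_\infty\lesssim L/p$. Finally, $\dot t(h_\xi)=\ip{\ell^\circ}{\epsilon}$ and $\eta/p=\sqrt{p^3/n}$, so Lemma~\ref{lem:lift} and \eqref{eq:L} yield \eqref{eq:main}.
\end{proof}

\section{Conclusion}\label{sec:conc}

Joint normal inference for stationary points in the template--diffeomorphism model is valid when the approximation error is negligible and $p^5=o(n)$, whether or not the template heights are known. This range is sharp for known templates, and it is much wider than the range in which the coefficients are asymptotically linear.

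Several questions remain. Theorem~\ref{thm:sob} is proved for splines and known integer smoothness; a cosine version would require boundary conditions on $f^*$. For optimization without the constraint $q>0$, our results cover only $p^6\log n\le cn$. We have not treated degenerate stationary points, a data-driven choice of $p$, or the posterior distribution.

\appendix
\section{Supplementary Materials}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Localization Properties of the Bases}

Define the local average
\[
\cK u(x)=p\int_0^1(1+p|x-y|)^{-4}|u(y)|\,dy .
\]
Since $\rho(y)\le\rho(x)(1+p|x-y|)$, for $|\alpha|\le2$ we have
\begin{equation}\label{eq:w}
\cK\rho^\alpha\lesssim\rho^\alpha,\qquad\int\rho^\alpha\,\cK u\lesssim\int\rho^\alpha|u|.
\end{equation}
For $\alpha\ge3/2$, both $\int\rho^{-\alpha}$ and $\int\rho^{-\alpha}d\Pp_n$ are $O(1/p)$. We use these facts freely.

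Let $H$ be the space of functions $h$ with $h(0)=h(1)=0$ whose derivative is a linear combination of products of two elements of $Q$. It contains every difference $\gamma_{q_1}-\gamma_q$ and every tangent $h$.

\begin{slemma}\label{lem:loc}
For $h\in H$,
\begin{equation}\label{eq:bern}
|h|+|h'|/p\lesssim\cK h,\qquad|h''|\lesssim p\,\cK h' .
\end{equation}
If $\theta$ is $K$-regular, there is a linear map $V:L^1\to Q$ such that $\cE m(x)=\int_0^x(m-qVm)$ satisfies
\begin{equation}\label{eq:E}
\cE m(1)=0,\qquad|Vm|+p|\cE m|\lesssim\cK m .
\end{equation}
\end{slemma}

\begin{proof}
For splines, \eqref{eq:bern} is the equivalence of norms on polynomials of bounded degree, rescaled to each knot interval. For cosines, $h$ is a sine polynomial of degree at most $2p$. On $\R/2\mathbb Z$, both $h$ and $h'$ are reproduced by convolution with $\frac12\sum_j\chi(j/p)e^{ij\pi x}$, where $\chi$ is smooth, compactly supported and equal to one on $[-2,2]$. By Poisson summation, this kernel and $1/p$ times its derivative are $O(p(1+p|x|)^{-4})$ on $[-1,1]$. As $|h|$ and $|h'|$ are even, \eqref{eq:bern} follows.

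For each $y\in[0,1]$ there is a probability density $k_y\in Q$ with $k_y(x)\lesssim p(1+p|x-y|)^{-6}$. For splines, normalize a B-spline whose support contains $y$. For cosines, normalize $J(x-y)+J(x+y)$, where $J(x)=(\sin(N\pi x/2)/\sin(\pi x/2))^6$ is the Jackson kernel with $N=\lfloor p/3\rfloor+1$. Put
\[
Vm=\int_0^1\frac{m(y)\,k_y}{\int qk_y}\,dy,\qquad S_y(x)=\frac{\int_0^xqk_y}{\int_0^1qk_y}.
\]
Then $S_y(1)=1$ and
\begin{equation}\label{eq:step}
|1\{y\le x\}-S_y(x)|\lesssim(1+p|x-y|)^{-4}.
\end{equation}
Since $\cE m(x)=\int m(y)(1\{y\le x\}-S_y(x))\,dy$, we obtain \eqref{eq:E}.
\end{proof}

Applying \eqref{eq:bern} to $\gamma_q(x)-x$ shows that $|\gamma_q''|\lesssim p$ for regular $\theta$.

\subsection{Proof of Lemma~\ref{lem:stab}}

Write $g=g_\lambda$, $g_1=g_{\lambda^1}$, $\gamma=\gamma_q$, $\gamma_1=\gamma_{q_1}$ and $\nu=\|v\|_\infty$. Let $t_k=\gamma^{-1}(b_k)$ for $0\le k\le M+1$. Regularity gives
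\begin{equation}\label{eq:branch}
|g(y)-g(z)|\gtrsim|y-z|^2\qquad\text{for }y,z\in[b_k,b_{k+1}].
\end{equation}

\medskip\noindent\emph{Step 1: $|a|+\|h\|_\infty^2\lesssim\nu$.}
If $\nu\ge c$, this follows from $|h|\le1$ and $|\lambda^1_k|\le\|f_{\theta_1}\|_\infty\le C+\nu$. We may thus assume that $\nu$ is less than half of each gap $|\lambda_{k+1}-\lambda_k|$.

Let $b_k$ be an interior peak. The maximum of $f_{\theta_1}$ on $[t_{k-1},t_{k+1}]$ exceeds both endpoint values. Hence it is the value of $g_1$ at a local maximum in $(\gamma_1(t_{k-1}),\gamma_1(t_{k+1}))$. These intervals are disjoint and ordered as $k$ runs over the peaks, and $g_1$ has no interior local maxima other than the peak nodes. So that local maximum is $b_k$. The same applies to troughs, and therefore
\[
|a_k|\le\nu,\qquad\gamma_1(t_{k-1})<b_k<\gamma_1(t_{k+1})\qquad(1\le k\le M).
\]
Also $a_0=v(0)$ and $a_{M+1}=v(1)$. Thus $|a|\lesssim\nu$, and
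\begin{equation}\label{eq:same}
\|g\circ\gamma_1-g\circ\gamma\|_\infty\lesssim\nu+|a|\lesssim\nu ,
\end{equation}
a bound that holds in the case $\nu\ge c$ as well.

For $1\le k\le M$ we have $\gamma_1(t_k)\in[b_{k-1},b_{k+1}]$, so \eqref{eq:branch} and \eqref{eq:same} give $|\gamma_1(t_k)-b_k|\lesssim\sqrt\nu$. For $x\in[t_k,t_{k+1}]$, let $y$ be the point of $[b_k,b_{k+1}]$ nearest to $\gamma_1(x)$. Monotonicity gives $|y-\gamma_1(x)|\lesssim\sqrt\nu$. Either $y=\gamma_1(x)$ or $g'(y)=0$, so $|g(y)-g(\gamma_1(x))|\lesssim\nu$. Now \eqref{eq:branch} and \eqref{eq:same} give $|y-\gamma(x)|\lesssim\sqrt\nu$, which proves the claim.

\medskip\noindent\emph{Step 2: the pointwise bounds.}
By \eqref{eq:same}, Taylor's formula and Step 1, $|wh|\lesssim\nu+h^2\lesssim\nu$. By \eqref{eq:bern}, $\|h'\|_\infty\lesssim p\|h\|_\infty$. So $|h|\ge\|h\|_\infty/2$ on an interval of length $c/p$, which contains a point with $|w|\gtrsim1/p$. Hence $\|h\|_\infty\lesssim p\nu$. Together with \eqref{eq:w} and \eqref{eq:bern}, this yields
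\[
\rho|h|\lesssim p\nu,\qquad\rho|h'|\lesssim p^2\nu .
\]
Put $W=g_1'\circ\gamma_1$. Then
\begin{equation}\label{eq:vprime}
v'=Wh'+(W-w)\gamma',\qquad|W-w|\lesssim|h|+|a|.
\end{equation}
Using $\|h\|_\infty\le1$ and $\|h\|_\infty^2\lesssim\nu$, we get
\[
|v'|\lesssim|wh'|+(\|h\|_\infty+|a|)(p\|h\|_\infty+1)\lesssim p\nu .
\]
Thus $|v|\ge\nu/2$ on an interval of length $c/p$, and Assumption~\ref{a:design} gives $\nu\lesssim\sqrt p\,\|v\|_n=L/p^2$. This proves \eqref{eq:stab}. The tangent version follows by taking difference quotients along a curve.

\medskip\noindent\emph{Step 3: the integral near $T$.}
Let $R=C_1(1+\sqrt L)$. By \eqref{eq:stab} and \eqref{eq:vprime}, $|W-w|\lesssim L/(p\rho)$. We may therefore fix $C_1\ge4$ so large that
\begin{equation}\label{eq:W}
|W|\ge|w|/2\gtrsim\rho/p\qquad\text{on }\{\rho\ge R/2\}.
\end{equation}
The set $\{\rho\le R\}$ consists of at most $M+2$ intervals, of total length $O(R/p)$. If $L\le1$, its contribution to $\int\rho^{1/4}|h'|$ is $O(L/p)$ by \eqref{eq:stab}. If $L>1$, we use $h'\ge-\gamma'\ge-K^2$, so that $|h'|\le h'+2K^2$. Integration by parts gives
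\[
\int_{\rho\le R}\rho^{1/4}|h'|\lesssim\|\rho^{1/4}h\|_\infty+p\int\rho^{-3/4}|h|+\frac{R^{5/4}}p\lesssim\frac Lp+L\int\rho^{-7/4}\lesssim\frac Lp .
\]

\medskip\noindent\emph{Step 4: the integral away from $T$.}
Divide $[0,1]$ into cells of length $1/(Np)$, where the integer $N$ is chosen below. Let $I$ be a cell meeting $\{\rho>R\}$. Put $\rho_I=\min_I\rho$ and $\mu_I=\min_I|h'|$. Then \eqref{eq:W} holds on $I$, and
\[
\int_I|h'|\le|I|\mu_I+|I|\int_I|h''| .
\]
Choose design points $x$ and $y$ that minimize $|v|$ in the first and last thirds of $I$. If $\mu_I>0$, then $Wh'$ has constant sign on $I$. Integrating \eqref{eq:vprime} from $x$ to $y$ gives
\[
\frac{\rho_I}p|I|\mu_I\lesssim|v(x)|+|v(y)|+\int_I\frac L{p\rho}\lesssim Np\int_I|v|\,d\Pp_n+\int_I\frac L{p\rho}.
\]
Multiply by $p\rho_I^{-3/4}$, sum over $I$, and apply the Cauchy--Schwarz inequality:
\[
\sum_I\rho_I^{1/4}|I|\mu_I\lesssim Np^2\|\rho^{-3/4}\|_n\|v\|_n+L\int\rho^{-7/4}\lesssim NL/p .
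\]
By \eqref{eq:w} and \eqref{eq:bern}, $\int\rho^{1/4}|h''|\lesssim p\int\rho^{1/4}|h'|$. With Step 3 we obtain
\[
\int\rho^{1/4}|h'|\le\frac{CNL}p+\frac CN\int\rho^{1/4}|h'|,
\]
where $C$ does not depend on $N$. Taking $N=\lceil2C\rceil$ proves \eqref{eq:tv}. \qed

\subsection{Proofs of Lemmas~\ref{lem:cov} and~\ref{lem:lift}}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
By Lemma~\ref{lem:stab}, $\|D_\theta(\cdot)\|_n$ is a norm. For a unit vector $z\in\R^M$,
\begin{equation}\label{eq:dual}
(z^T\Sigma_\theta z)^{1/2}=\sup\{z^T\dot t(h):\ \|D_\theta(a,h)\|_n\le1\}.
\end{equation}
This is $O(p^{3/2})$ by \eqref{eq:stab}. For the lower bound, choose $k$ with $|z_k|\ge M^{-1/2}$ and take $a=0$ and
\begin{equation}\label{eq:bump}
h=S_{t_k-R/p}-S_{t_k+R/p}.
\end{equation}
If $p/R$ is large, \eqref{eq:step} gives $h(t_j)=1\{j=k\}+O(R^{-4})$. Fix a large constant $R$. Then $|z^T\dot t(h)|\gtrsim1$ and $|h|+|h'|/p\lesssim\rho^{-4}$. Hence $\|wh\|_n\lesssim p^{-3/2}$, which proves the lower bound.

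Now let $\theta_1$ be $\kappa$-close to $\theta$. The function $g_{\lambda^1}'-g_\lambda'$ vanishes on $B$ and has Lipschitz constant $O(\kappa)$, so $\theta_1$ is $2K$-regular. The points of $T$ move by $O(\kappa/p)$, so the weights are comparable. Also $|w_1-w|\lesssim\kappa/p$.

Take a tangent direction at $\theta$ with $h'=qu$ and $\|D_\theta(a,h)\|_n\le1$. Let $\cE_1$ be the operator of Lemma~\ref{lem:loc} at $\theta_1$, and put $h_1=h+\cE_1((q_1-q)u)$. Then $(a,h_1)$ is tangent at $\theta_1$. By \eqref{eq:stab}, $|a|\lesssim p^{1/2}$ and $p|h|+|u|\lesssim p^{5/2}/\rho$. Hence
\[
|h_1-h|\lesssim\kappa p^{3/2}\rho^{-15/8},\qquad|D_{\theta_1}(a,h_1)-D_\theta(a,h)|\lesssim\kappa p^{1/2}\rho^{-7/8}.
\]
So $\|D_{\theta_1}(a,h_1)\|_n\le1+C\kappa$. Since $|h'|\lesssim p^{5/2}$ and $|\gamma_q''|\lesssim p$, the two velocities of $t$ differ by $O(\kappa p^{3/2})$. By \eqref{eq:dual},
\[
(z^T\Sigma_\theta z)^{1/2}\le(z^T\Sigma_{\theta_1}z)^{1/2}+C\kappa p^{3/2}.
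\]
Exchanging the two parameters completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Give $Q$ the norm $\|\rho^{7/8}\,\cdot\,\|_\infty$. By \eqref{eq:w} and \eqref{eq:E}, the bilinear map $(\delta_1,\delta_2)\mapsto V(\delta_1\delta_2)$ has bounded norm. For small $\kappa$, the map
\[
\delta\longmapsto\frac{h'}{2q}-\frac12V(\delta^2)
\]
is therefore a contraction of a ball of radius $C\kappa$ in $Q$. Its fixed point satisfies $(q+\delta)^2-q^2=(h+\cE\delta^2)'$. So $\tilde q=q+\delta$ is positive with unit $L^2$ norm, and
\[
\gamma_{\tilde q}-\gamma_q=h+\cE\delta^2,\qquad|\cE\delta^2|\lesssim\kappa^2\rho^{-7/4}/p .
\]
The parameter $\tilde\theta=(\lambda+a,\tilde q)$ is thus $C\kappa$-close to $\theta$. Taylor's formula gives
\[
|f_{\tilde\theta}-f_\theta-D_\theta(a,h)|\lesssim|w\,\cE\delta^2|+|\gamma_{\tilde q}-\gamma_q|^2+|a||\gamma_{\tilde q}-\gamma_q|\lesssim\kappa^2p^{-2}\rho^{-3/4},
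\]
whose empirical norm is $O(\kappa^2p^{-5/2})$.

With $\tilde t_k=t_k(\tilde\theta)$, we have $\gamma_q(\tilde t_k)-\gamma_q(t_k)=-(h+\cE\delta^2)(\tilde t_k)$. This first gives $|\tilde t_k-t_k|\lesssim\kappa/p$. Since $|\gamma_q''|\lesssim p$ and $|h'|\le\kappa$, it then gives $q(t_k)^2(\tilde t_k-t_k)=-h(t_k)+O(\kappa^2/p)$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:noise} and~\ref{lem:curv}}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The bound on $\|\epsilon\|_n$ holds outside an event of probability $e^{-\zeta^2}/2$, by Bernstein's inequality. Put $m=16\zeta^2$. By \eqref{eq:stab}, each coordinate of $p^2a_\xi$ and each value $p\rho(x)h_\xi(x)$ has the form $\ip u\epsilon$ with $\|u\|_n\lesssim p^{5/2}$. Its $m$th absolute moment is thus at most $(C\kappa)^m$. By \eqref{eq:bern} and H\"older's inequality,
\[
\big\|\rho^{7/8}(p|h_\xi|+|h_\xi'|)\big\|_\infty^m\le C^m\,p\int\big(p\rho^{7/8}|h_\xi|\big)^m .
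\]
The expectation of the right side is at most $(C\kappa)^m\,p\int\rho^{-m/8}\le(C'\kappa)^m$.

Next divide $[0,1]$ into $p$ equal cells, with $\rho_I=\min_I\rho$. Order the observations by their covariates, and let $Z_I$ be the largest absolute partial sum of the $\epsilon_i/n$ with $X_i\in I$. Doob's inequality gives $\E Z_I^m\le(C\zeta/\sqrt{np})^m=(C\kappa/p^3)^m$. As $\sum_I\rho_I^{-m/8}\lesssim1$, a bound of the same form holds for $\max_I\rho_I^{-1/8}Z_I$. By Markov's inequality, outside an event of probability $3e^{-m}$ we have the stated bound on $(a_\xi,h_\xi)$, and $Z_I\lesssim\kappa\rho_I^{1/8}/p^3$ for all $I$.

In that case $|\xi|\lesssim|a_\xi|+\rho|h_\xi|/p\lesssim\kappa\rho^{1/8}/p^2$. So the partial sums of $(\epsilon_i-\xi(X_i))/n$ over $I$ are also $O(\kappa\rho_I^{1/8}/p^3)$. By summation by parts, the contribution of $I$ to $\ip{\epsilon-\xi}F$ is at most this quantity times
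\[
\sup_I|F|+\int_I|F'|\le2\int_I(p|F|+|F'|).
\]
Summing over $I$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Write $g=g_{\lambda^\circ}$ and $w=g'\circ\gamma^\circ$, and let $V$ and $\cE$ belong to $\theta^\circ$. Put $\gamma=\gamma_q$, $\tilde\gamma=\gamma_{\tilde q}$, and
\[
a=\lambda-\tilde\lambda,\qquad h=\gamma-\tilde\gamma,\qquad m=(q-q^\circ)^2-(\tilde q-q^\circ)^2 .
\]
By Lemma~\ref{lem:cov}, we may apply Lemma~\ref{lem:stab} at $\tilde\theta$ with the weight $\rho$. Since $(h-\cE m)'=q^\circ(2(q-\tilde q)+Vm)$, the pair $(a,h-\cE m)$ is tangent at $\theta^\circ$. Moreover,
\[
f_\theta-f_{\tilde\theta}=D_{\theta^\circ}(a,h-\cE m)+F_1+F_2+F_3,
\]
where, with $\phi=(\phi_k)_k$,
\begin{gather*}
F_1=w\,\cE m,\qquad F_2=g\circ\gamma-g\circ\tilde\gamma-wh,\\
F_3=a^T(\phi\circ\gamma-\phi\circ\gamma^\circ)+(\tilde\lambda-\lambda^\circ)^T(\phi\circ\gamma-\phi\circ\tilde\gamma).
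\end{gather*}
We bound the three terms in turn.

Because $q>0$, we have $|q-\tilde q|=|h'|/(q+\tilde q)\lesssim|h'|\lesssim L/\rho$. Hence $|m|\lesssim(L+\kappa)\rho^{-7/8}|h'|$. By \eqref{eq:E}, $p|F_1|+|F_1'|\lesssim(\rho/p)(|m|+\cK m)$. Using \eqref{eq:w} and \eqref{eq:tv},
\[
\|F_1\|_*\lesssim\frac1p\int\rho^{9/8}|m|\lesssim\frac{L+\kappa}p\int\rho^{1/4}|h'|\lesssim\frac{L(L+\kappa)}{p^2}.
\]

For $0\le u\le1$, put $\gamma_u=\tilde\gamma+uh$ and $e_u=\gamma_u-\gamma^\circ$. Then
\begin{equation}\label{eq:eu}
p|e_u|+|e_u'|\lesssim(L+\kappa)\rho^{-7/8},\qquad p|h|+|h'|\lesssim L/\rho .
\end{equation}
We have $F_2=\int_0^1hG_u\,du$, where $G_u=g'\circ\gamma_u-g'\circ\gamma^\circ$. Almost everywhere,
\[
|G_u|\lesssim|e_u|,\qquad|G_u'|\lesssim|e_u'|+|e_u|+1_{\mathcal N_u},
\]
where $\mathcal N_u$ is the set of $x$ for which an interior node lies between $\gamma^\circ(x)$ and $\gamma_u(x)$. This set has measure $O(\|e_u\|_\infty)=O((L+\kappa)/p)$. By \eqref{eq:eu},
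\[
\|hG_u\|_*\lesssim\frac{L(L+\kappa)}p\int\rho^{-7/4}+\frac Lp\,|\mathcal N_u|\lesssim\frac{L(L+\kappa)}{p^2},
\]
and the same bound holds for $F_2$.

Finally, $|a|\lesssim L/p^2$, $|\tilde\lambda-\lambda^\circ|\le\kappa/p^2$, and $\phi'$ is bounded and Lipschitz. So \eqref{eq:eu} gives $p|F_3|+|F_3'|\lesssim L(L+\kappa)\rho^{-7/8}/p^2$, which bounds $\|F_3\|_*$ as required.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:be} and Proposition~\ref{prop:free}}

\begin{proof}[Proof of Theorem~\ref{thm:be}]
We may assume $\Delta\le1$. Take $\zeta^2=\log(1/\eta)$ and work on the event used for Theorem~\ref{thm:exp}, whose complement has probability at most $\eta$. By \eqref{eq:L} and Lemma~\ref{lem:stab}, $\hat\theta$ is $C\kappa$-close to $\theta^\circ$. Hence $|\hat t-t^\circ|\lesssim\zeta\sqrt{p^3/n}$. By Lemmas~\ref{lem:cov} and~\ref{lem:noise}, $\|\Sigma_{\hat\theta}-\Sigma^\circ\|\lesssim\kappa p^3$ and $|\hat\sigma-\sigma|\lesssim\kappa$. The studentized statistic therefore differs from
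\[
U=\sqrt n\,\sigma^{-1}(\Sigma^\circ)^{-1/2}\ip{\ell^\circ}{\epsilon}
\]
by $O(\zeta^2\eta+\Delta)$.

The vector $U$ has identity covariance and is a sum of independent centered vectors $U_i$. The theorem of \citet{bentkus} bounds its distance from $N(0,I_M)$ over convex sets by $CM^{1/4}\sum_i\E|U_i|^3$. The coordinates of $(\Sigma^\circ)^{-1/2}\ell^\circ$ are unit vectors in $\mathcal T_{\theta^\circ}$, so by \eqref{eq:stab} they are bounded by $C\sqrt p$. The sum of third moments is thus $O(\sqrt{p/n})=O(\eta)$. The $r$-neighborhood of the boundary of a convex set has standard Gaussian measure $O(r)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Let $\theta$ be such a solution, and put $v=f_\theta-f^\circ$. Then
\begin{equation}\label{eq:basic}
\|v\|_n^2\le2\ip\epsilon v+2\sqrt{p/n}\,\|v\|_n+n^{-2}.
\end{equation}
With probability at least $1-1/n$ we have $\|\epsilon\|_n\lesssim1$. Then $\|v\|_n\lesssim1$, and $|\lambda|\lesssim\sqrt p$ by Lemma~\ref{lem:stab}. On that set of parameters, $\theta\mapsto f_\theta$ is $C\sqrt p$-Lipschitz from $\R^{M+2}\times L^2$ to the supremum norm. Its image has a $1/n$-net with at most $n^{Cp}$ elements. A union bound gives, with probability at least $1-C/n$ and uniformly on this set,
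\[
|\ip\epsilon v|\lesssim\sqrt{p\log n/n}\,\|v\|_n+1/n .
\]
By \eqref{eq:basic}, $\|v\|_n\lesssim\sqrt{p\log n/n}$. Lemma~\ref{lem:stab} gives $|q^2-(q^\circ)^2|\lesssim\sqrt{p^6\log n/n}$, so $q$ has no zero when $c$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nec}}

\emph{Part (i).} Let $\theta_0$ be $K$-regular, and let $h$ be the function \eqref{eq:bump} with $k=1$. For a small constant $\tau$, lift $(0,\tau h/p)$ to a $2K$-regular parameter $\theta_1$. Write $t=t_1(\theta_0)$ and $t'=t_1(\theta_1)$. Lemma~\ref{lem:lift} gives
\[
|t'-t|\asymp\tau/p,\qquad\|f_{\theta_1}-f_{\theta_0}\|_n\lesssim p^{-5/2}=O(n^{-1/2}).
\]
The two sequences of Gaussian laws are therefore mutually contiguous.

Put $\ell_j=\ell_{\theta_j,1}$. As the template is known, $\ell_j=w_jh_j$ for a tangent $h_j$ at $\theta_j$. In particular $\ell_1(t')=0$. On the other hand, $|h_0(t)|\asymp\|\ell_0\|_n^2\asymp p^3$, and $|h_0'|\lesssim p^4$ by \eqref{eq:stab}. For small $\tau$ this gives $|\ell_0(t')|\gtrsim\tau p^2$. Both $\ell_j$ have Lipschitz constant $O(p^3)$, again by \eqref{eq:stab}. Hence $|\ell_0-\ell_1|\gtrsim\tau p^2$ on an interval of length $c\tau/p$, and for large $n$,
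\begin{equation}\label{eq:sep}
\|\ell_0-\ell_1\|_n\gtrsim\tau^{3/2}p^{3/2}.
\end{equation}
Suppose the expansion held at both parameters. By contiguity, both remainders would be $o_P(\sqrt{p^3/n})$ under $\theta_0$. Their difference is $\ip{\ell_1-\ell_0}{Y}$ plus a constant. This is a Gaussian variable whose standard deviation is of order $\sqrt{p^3/n}$ by \eqref{eq:sep}, a contradiction.

\medskip\noindent\emph{Part (ii).} Following the principle of \citet{hajek} that efficient estimators are asymptotically linear, we show that uniform normality would imply the expansion at each $\theta\in\{\theta_0,\theta_1\}$. Constants may now depend on the upper and lower bounds for $\eta$. Write $\ell=\ell_{\theta,1}=wh_\ell$ and
\[
s_n=\frac{\sigma\|\ell\|_n}{\sqrt n},\qquad U_n=\frac{\check t-t_1(\theta)}{s_n},\qquad Z_n=\frac{\ip\ell{Y-f_\theta}}{s_n}.
\]
Let $(U,Z)$ be any subsequential limit in law under $\theta$. Both marginals are standard normal, and it suffices to prove $U=Z$.

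For small $u>0$, lift $(0,us_nh_\ell/\|\ell\|_n^2)$ to a $4K$-regular parameter $\theta^u$. By \eqref{eq:stab}, this is possible with $\kappa\lesssim u$. Lemmas~\ref{lem:cov} and~\ref{lem:lift} give three facts. First, $t_1(\theta^u)-t_1(\theta)=s_n(u+O(u^2))$. Second, the standard error at $\theta^u$ is $s_n(1+uc_{u,n})$, with $c_{u,n}$ uniformly bounded. Third, the law of $Y$ under $\theta^u$ is within $O(u^2)$, in total variation, of the law with density $e^{uZ_n-u^2/2}$ relative to that under $\theta$.

Along a further subsequence $c_{u,n}\to c_u$. Normality at $\theta^u$ then yields, for all $z$,
\[
\E\big[1\{U>z\}e^{uZ-u^2/2}\big]=1-\Phi\Big(\frac{z-u}{1+uc_u}\Big)+O(u^2),
\]
where $\Phi$ is the standard normal distribution function. Subtract $1-\Phi(z)$, divide by $u$, and let $u\to0$ along a sequence on which $c_u\to c_0$. We obtain $\E[Z1\{U>z\}]=(1+c_0z)\Phi'(z)$. Integrating over $z$ gives $\E[UZ]=1$, and so $U=Z$ almost surely. \qed

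\subsection{Proof of Theorem~\ref{thm:beta}}

Fix $\zeta\ge1$ with $e^{-\zeta^2}\le\alpha/2$, and work on the event used for Theorem~\ref{thm:exp}. Put $\delta=\hat q-q^\circ$ and $\hat h=\gamma_{\hat q}-\gamma^\circ$. By \eqref{eq:L} and Lemmas~\ref{lem:stab} and~\ref{lem:lift},
\begin{equation}\label{eq:hat}
|\delta|+p|\hat h|\lesssim\kappa\rho^{-7/8},\qquad|w(\hat h-h_\xi)|\lesssim\kappa^2/p^2,\qquad|\hat h-h_\xi|\lesssim\kappa^2/p .
\end{equation}
The middle bound uses the pointwise estimate of $\gamma_{\tilde q}-\gamma^\circ-h_\xi$ from the proof of Lemma~\ref{lem:lift}. In particular, $\|\delta\|_2^2\lesssim\kappa^2/p$ and $\|\delta\|_1\lesssim\kappa p^{-7/8}$.

Let $e=\hat\beta-\beta^\circ$, and let $u$ be the derivative of $q_\beta$ at $\beta^\circ$ in the direction $e$. The coordinates of $\nabla f$ form a basis of $\mathcal T_{\theta^\circ}$, so
\[
\mathcal R=\frac{\sqrt n}\sigma\Big\|2w\int_0^{\,\cdot}q^\circ u-\xi\Big\|_n .
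\]
Write $q_\beta=\mathsf C(y)+\mathsf S(y)v_\beta$, where $y=|\beta|^2$, $\mathsf C(y)=\cos\sqrt y$ and $\mathsf S(y)=\sin\sqrt y/\sqrt y$. These functions are smooth, and $\mathsf S=-2\mathsf C'\ge2/\pi$ on $[0,\pi^2/4]$. We have
\begin{align*}
\delta&=\mathsf C(\hat y)-\mathsf C(y^\circ)+(\mathsf S(\hat y)-\mathsf S(y^\circ))v_{\beta^\circ}+\mathsf S(\hat y)v_e,\\
u&=2e^T\beta^\circ\big(\mathsf C'(y^\circ)+\mathsf S'(y^\circ)v_{\beta^\circ}\big)+\mathsf S(y^\circ)v_e .
\end{align*}
Integrating the first identity gives $|\hat y-y^\circ|\lesssim\|\delta\|_1$. That identity then gives $|e|\lesssim\|\delta\|_2$. Since $\hat y-y^\circ=2e^T\beta^\circ+|e|^2$ and $v_{\beta^\circ}$ is bounded,
\[
u=(1+r)\delta+u_1,\qquad r=\frac{\mathsf S(y^\circ)}{\mathsf S(\hat y)}-1=O(\|\delta\|_1),\qquad\|u_1\|_\infty\lesssim\|\delta\|_2^2 .
\]
Now $2\int_0^xq^\circ\delta=\hat h(x)-\int_0^x\delta^2$, and $|rw\hat h|\lesssim\kappa^2/p^2$. With \eqref{eq:hat} this gives
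\begin{equation}\label{eq:G}
\frac{\sigma\mathcal R}{\sqrt n}=\|wG\|_n+O(\kappa^2/p^2),\qquad G(x)=(1+r)\int_0^x\delta^2-2\int_0^xq^\circ u_1 .
\end{equation}
As $\|G\|_\infty\lesssim\kappa^2/p=\zeta^2p^4/n$, the upper bound follows.

For the lower bound we show that $G$ has a jump near $t=t_1^\circ$. The constants $c_j$, $R$ and $\tau$ below depend on $\alpha$. By the proof of Theorem~\ref{thm:be}, $h_\xi(t)$ is asymptotically normal with standard deviation of order $\eta/p$. Outside a further event of probability $\alpha/2$, we thus have $|\hat h(t)|\ge c_1\eta/p$ for large $n$. By \eqref{eq:hat}, $|\hat h(t+R/p)|\le c_1\eta/(2p)$ for a large constant $R$. Since $|\hat h'|\lesssim|\delta|$, the Cauchy--Schwarz inequality gives
\[
\int_t^{t+R/p}\delta^2\ge c_2\eta^2/p .
\]
Take $x\in[t+\tau,t+2\tau]$ and $x'\in[t-2\tau,t-\tau]$. For a small fixed $\tau$ and large $n$,
\[
G(x)-G(x')\ge(c_2/2-C\tau\zeta^2)\,\eta^2/p\ge c_2\eta^2/(4p).
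\]
So $|G|\ge c_2\eta^2/(8p)$ throughout one of the two intervals, on which $|w|\gtrsim\tau$. Thus $\|wG\|_n\ge c_3p^4/n$. The error term in \eqref{eq:G} is smaller by a factor of order $1/p$, which proves the lower bound.

For i.i.d.\ covariates, Step 2 of the proof of Lemma~\ref{lem:stab} also gives $\|v\|_\infty^2\lesssim p\,\E v(X)^2$ on $\mathcal T_{\theta^\circ}$. A variance calculation then shows that the expected squared Frobenius norm of $(\E\mathcal I)^{-1/2}\mathcal I(\E\mathcal I)^{-1/2}-I_p$ is $O(p^2/n)$. The normalized score is $O_P(\sqrt p)$. Replacing $\mathcal I$ by $\E\mathcal I$ therefore changes $\mathcal R$ by a factor $1+o_P(1)$ and an additive $O_P(p^{3/2}/\sqrt n)$, which is negligible. \qed

\subsection{Proof of Theorem~\ref{thm:sob}}

Let $\lambda^\circ=(f^*(t_k^*))_k$ and $g=g_{\lambda^\circ}$. Define $\gamma=g^{-1}\circ f^*$ on each monotone branch, as in \citet{dasgupta} and Theorem 1 of \citet{price}. All norms below are bounded uniformly over the class.

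\medskip\noindent\emph{Step 1: regularity of $\gamma$.}
Consider a peak $t=t_k^*$; troughs are treated in the same way. Near $b_k$ we can write $\lambda^\circ_k-g=G^2$, with $G$ smooth and $G'>0$. For small $|x|$, put
\[
U_0(x)=-\int_0^1(1-u)f^{*\prime\prime}(t+ux)\,du,\qquad U_1(x)=-\int_0^1f^{*\prime\prime}(t+ux)\,du .
\]
Then $\lambda_k^\circ-f^*(t+x)=x^2U_0(x)$ and $f^{*\prime}(t+x)=-xU_1(x)$. Both $U_0$ and $U_1$ are bounded away from zero. They lie in $H^{s-2}$ by Minkowski's inequality.

The function $F=x\sqrt{U_0}$ has $F'=U_1/(2\sqrt{U_0})$. As $s-2\ge1$, the space $H^{s-2}$ is closed under products and under composition with smooth functions. Hence $F$, and so $\gamma(t+\cdot)=G^{-1}\circ F$, lies in $H^{s-1}$ and has derivative of order one. Away from the stationary points, $g^{-1}$ is smooth. It follows that $\gamma\in H^{s-1}[0,1]$, and that $q^*=\sqrt{\gamma'}\in H^{s-2}[0,1]$ is bounded above and away from zero.

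Off the stationary points, differentiate $f^*=g\circ\gamma$ first $s-1$ times and then $s$ times. The derivatives of $\gamma$ of order at most $s-2$ are bounded, and $|g'\circ\gamma|\asymp\omega$. This gives $\omega\gamma^{(s-1)}\in L^\infty$ and $\omega\gamma^{(s)}\in L^2$. Each term of $(q^*)^{(s-1)}$ is a bounded function times either $\gamma^{(s)}$ or at most two factors $\gamma^{(s-1)}$. Therefore $\omega\,(q^*)^{(s-1)}\in L^2$.

\medskip\noindent\emph{Step 2: approximation.}
Let $q_1\in Q$ be a local quasi-interpolant of $q^*$ that reproduces polynomials of degree $d$ \citep{devore}. It satisfies $\|q^*-q_1\|_\infty\lesssim p^{-1/2}$. On each knot interval $I$, for $1\le j\le d+1$ and whenever $q^*\in H^j(I^+)$,
\[
\|q^*-q_1\|_{L^2(I)}\lesssim p^{-j}\|(q^*)^{(j)}\|_{L^2(I^+)},
\]
where $I^+$ adjoins a bounded number of neighboring intervals. Use $j=s-2$ within distance $C/p$ of the stationary points, and $j=s-1$ elsewhere. This gives
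\begin{equation}\label{eq:approx}
\|(1+p\omega)(q^*-q_1)\|_2\lesssim p^{2-s}.
\end{equation}

Group the knot intervals into blocks $J$ of between $d+1$ and $2d+1$ intervals. Each block supports a B-spline $N_J$. For small $z$, the map $z\mapsto\int_J(q_1+zN_J)^2$ has derivative of order $1/p$. So there is $z_J$, with $|z_J|\lesssim p\int_J|q^*-q_1|\lesssim p^{-1/2}$, at which it equals $\int_J(q^*)^2$. Put $q^\circ=q_1+\sum_Jz_JN_J$. Then $\theta^\circ=(\lambda^\circ,q^\circ)$ is regular, with a constant uniform over the class, and $\gamma^\circ=\gamma$ at the endpoints of the blocks. On $J$,
\[
|\gamma^\circ-\gamma|\lesssim p^{-1/2}\|q^*-q_1\|_{L^2(J)},\qquad|f^\circ-f^*|\lesssim(\omega+1/p)\,|\gamma^\circ-\gamma| .
\]
Since $\Pp_n(J)\lesssim1/p$, summing squares and using \eqref{eq:approx} gives
\[
\Delta\lesssim\sqrt n\,p^{-s},\qquad|t^\circ-t^*|\lesssim p^{3/2-s}=\sqrt{p^3/n}\cdot\sqrt n\,p^{-s}.
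\]
Thus Theorem~\ref{thm:exp} and the proof of Theorem~\ref{thm:be} apply with $t^*$ in place of $t^\circ$ and $\sqrt n\,p^{-s}$ in place of $\Delta$. This proves (i). On the event of Lemma~\ref{lem:noise} we also have $|\ip{\ell^\circ}{\epsilon}|\lesssim\zeta\sqrt{p^3/n}$, which gives (ii).

\medskip\noindent\emph{Step 3: the lower bound.}
We use Le Cam's two-point method. Fix $f_0\in\mathcal S_s(A/2)$, with first stationary point $t$, and take $p=\lceil n^{1/(2s)}\rceil$. Let $\chi$ be smooth, supported in $[-1,1]$, with $\chi'(0)=1$. Put
\[
f_1(x)=f_0(x)+c\,p^{1/2-s}\chi(p(x-t)).
\]
For small $c$ the perturbation has $H^s$ norm at most $A/2$, and its $C^2$ norm tends to zero. Since $f_0''(t)\le-2/A$, we have $f_1\in\mathcal S_s(A)$ for large $n$. As $f_1'(t)=cp^{3/2-s}$ and $f_1''$ is bounded, the first stationary points of $f_0$ and $f_1$ are separated by at least a multiple of $p^{3/2-s}\asymp n^{-(2s-3)/(4s)}$. Finally, $n\|f_1-f_0\|_n^2\lesssim c^2$, so the two Gaussian laws are within total variation $1/2$ for small $c$. Under one of them, any estimator errs by at least half the separation with probability at least $1/4$. \qed

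\end{document}
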